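# Non-Uniform Termination of the Restricted and Core Chase under Frontier-Guarded TGDs: Size and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-uniform chase termination asks whether the chase of a given database $D$ with a set $\Sigma$ of tuple-generating dependencies (TGDs) is finite. For guarded TGDs and the semi-oblivious chase, Calautti, Gottlob and Pieris proved that a finite chase has size linear in $|D|$, and determined the complexity of the problem. They left the restricted chase open.

We extend their characterization to frontier-guarded TGDs with arbitrary heads, and to the restricted and the core chase. For such TGDs, each of the following is either infinite or has at most $|D|\cdot f(\Sigma)$ atoms: the semi-oblivious chase, the largest result of a possibly unfair restricted derivation, the smallest result of a fair one, and the smallest universal model. The function $f$ is triple-exponential, which is unavoidable. The four finiteness problems are 2ExpTime-complete. In data complexity they are complete for PTime, coNP, NP and PTime, respectively. Termination of all fair restricted derivations, which implies no size bound for multi-atom heads, is 2ExpTime-complete, and coNP-complete in data complexity. For weakly frontier-guarded sets, the size bound becomes double-exponential in $|D|$, and all five problems become ExpTime-complete in data complexity.

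## 1 Introduction

A database that is queried together with an ontology holds more information than the facts it stores. When the ontology is a set of *tuple-generating dependencies* (TGDs), also called existential rules, query answering is undecidable, and guardedness is one of the main remedies. *Guarded* TGDs [5] have a body atom that covers all body variables. *Frontier-guarded* TGDs [1] only need to cover the variables passed on to the head, so the rest of the body may perform arbitrary joins. *Weakly frontier-guarded* sets [1] go further and include all of Datalog.

The *chase* makes the implicit facts explicit. If it stops, it returns a finite universal model, on which conjunctive queries can be evaluated directly. The *semi-oblivious* chase applies a TGD once for each tuple of values passed to its head. The *restricted* chase applies it only if the head is not yet satisfied. It therefore stops more often, but its behaviour depends on the order of the applications. The *core* chase stops exactly when a finite universal model exists, and returns a smallest one [8].

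Termination can be asked for all databases (the *uniform* problem) or for a given one (the *non-uniform* problem). For arbitrary TGDs both are undecidable [6, 8], and decidable query answering does not by itself make uniform termination decidable [16]. Most positive results are uniform. They cover the semi-oblivious chase for linear, guarded and weakly guarded sets [3]. For the restricted chase they cover single-head linear [17], single-head guarded and sticky [11], and multi-head linear TGDs [10]. Of these three works, only [17] decides whether *some* order of applications terminates.

Two non-uniform results are closest to ours. Calautti, Gottlob and Pieris [4] proved that the semi-oblivious chase of $D$ with a guarded set $\Sigma$ is finite iff it has at most $|D|\cdot f(\Sigma)$ atoms, and iff an acyclicity condition holds. They showed that deciding this is 2ExpTime-complete, and PTime-complete in data complexity, and they proposed the restricted chase as the next case. Hernich [15] showed that the existence of a finite universal model is decidable for guarded TGDs, in polynomial time when these are fixed.

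We take up the two questions of [4] for all three versions of the chase, given a database and a (weakly) frontier-guarded set of TGDs:

1. How large can a terminating chase be?
2. How hard is it to decide termination?

**Summary of Contributions.** We consider five notions of termination:

- $\mathsf{so}$: the semi-oblivious chase is finite.
- $\mathsf{all}$: every restricted derivation, fair or not, is finite.
- $\mathsf{fair}$: every fair restricted derivation is finite.
- $\mathsf{some}$: some restricted derivation reaches a model in finitely many steps.
- $\mathsf{core}$: there is a finite universal model.

Our main result contains the characterization of [4] for guarded TGDs, with a different function $f$ and a different graph, as the guarded case of $\mathsf{so}$.

> **Main Characterization.** Let $D$ be a database, $\Sigma$ a set of frontier-guarded TGDs with arbitrary heads, and $\star\in\{\mathsf{so},\mathsf{all},\mathsf{some},\mathsf{core}\}$. These statements are equivalent:
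>
> 1. The chase of $D$ with $\Sigma$ terminates in the sense $\star$.
> 2. It does so with at most $|D|\cdot f(\Sigma)$ atoms, where $f$ is triple-exponential.
> 3. A finite transition system that depends only on $\Sigma$ is acyclic relative to $D$ (for $\mathsf{so}$ and $\mathsf{all}$), or productive relative to $D$ (for $\mathsf{some}$ and $\mathsf{core}$).

For single-head TGDs, $\mathsf{fair}$ coincides with $\mathsf{all}$ [11]. For arbitrary heads it implies no size bound (Example 4.2), but we still determine its complexity. For weakly frontier-guarded sets the characterization holds with a bound that is double-exponential in $|D|$, and with a transition system that also depends on the constants of $D$. In both size bounds the number of exponentials is optimal.

Every entry of the following table is a completeness result.

| | Data complexity, frontier-guarded | Data complexity, weakly frontier-guarded | Combined complexity, both classes |
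|---|---|---|---|
| $\mathsf{so}$, $\mathsf{core}$ | PTime | ExpTime | 2ExpTime |
| $\mathsf{all}$, $\mathsf{fair}$ | coNP | ExpTime | 2ExpTime |
| $\mathsf{some}$ | NP | ExpTime | 2ExpTime |

Thus the linear size bound of [4] carries over to the restricted chase, while its tractability result does not, unless PTime = NP. The NP-hardness holds already for linear TGDs with multi-atom heads, for which the semi-oblivious problem is in $\mathrm{AC}_0$ [4]. The PTime-hardness, the 2ExpTime-hardness and the triple-exponential lower bound are transferred from [4].

The method of [4] summarizes an atom by the facts that eventually hold about its terms. For the restricted chase, the order in which these facts arrive matters as well. We record it by *crossing sequences*, in the spirit of Hennie [14], placed on the edges of a tree. The tree and the partial query matches that we use are adapted from [2, 19] and from the real oblivious chase of [11]. Our key lemma states that a derivation can be reassembled from locally consistent crossing sequences.

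## 2 Preliminaries

**Databases and Homomorphisms.** *Terms* are constants, nulls and variables. Predicates have positive arity. An *instance* is a set of atoms over constants and nulls, and a *database* is a finite instance without nulls. We write $\mathsf{dom}(\cdot)$ for the set of terms of an atom or instance. Homomorphisms between instances fix the constants. For a set $q$ of atoms, $I\models q$ means that some substitution of the *variables* of $q$ maps $q$ into $I$. Constants and nulls of $q$ stay fixed.

A finite instance is a *core* if all its endomorphisms are automorphisms. Every finite instance contains a core to which it is homomorphically equivalent.

**Tuple-Generating Dependencies.** A TGD $\sigma$ is a constant-free rule $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$. Here $\mathsf{body}(\sigma)=\phi$ and $\mathsf{head}(\sigma)=\psi$ are non-empty finite sets of atoms, and the *frontier* $\mathsf{fr}(\sigma)=\bar x$ consists of their shared variables. An instance $I$ satisfies $\sigma$ if $I\models g(\phi)$ implies $I\models g(\psi)$ for all $g:\mathsf{fr}(\sigma)\to\mathsf{dom}(I)$.

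Sets of TGDs are finite, and $\|\Sigma\|$ is the length of $\Sigma$. A *model* of $D$ and $\Sigma$ is an instance that contains $D$ and satisfies $\Sigma$. It is *universal* if it maps homomorphically into every model. We assume that $D$ is non-empty and uses only predicates of $\Sigma$, since other facts play no part in the chase.

**Fact 2.1.** *If a finite core $C$ is homomorphically equivalent to a model $U$ of $D$ and $\Sigma$, then $C$ is a model of $D$ and $\Sigma$, and is isomorphic to a subset of $U$.*

*Proof.* Take $h:C\to U$ and $h':U\to C$. As $h'\circ h$ is an automorphism, we may assume that it is the identity. So $h$ is injective. A body match in $C$ can be sent to $U$ by $h$, extended to the head there, and sent back by $h'$. Finally, $D=h'(D)\subseteq C$. ∎

**Guardedness.** A TGD is *linear* if its body is a single atom. It is *guarded* if some body atom contains all body variables, and *frontier-guarded* if some body atom contains the frontier.

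The *affected* positions of $\Sigma$ form the least set of predicate positions that contains every head position occupied by an existential variable, or by a frontier variable whose body occurrences are all affected. A body variable is *harmful* if all its body occurrences are affected. The set $\Sigma$ is *weakly guarded* if each TGD has a body atom containing all its harmful variables. It is *weakly frontier-guarded* if each TGD has a body atom containing all its harmful frontier variables. We write $\mathsf{FG}$ and $\mathsf{WFG}$ for the classes of frontier-guarded and weakly frontier-guarded sets.

## 3 The Restricted Chase Procedure

**Definition 3.1.** A *trigger* for $\Sigma$ on $I$ is a pair $(\sigma,g)$ with $\sigma\in\Sigma$, $g:\mathsf{fr}(\sigma)\to\mathsf{dom}(I)$ and $I\models g(\mathsf{body}(\sigma))$. It is *active* if $I\not\models g(\mathsf{head}(\sigma))$. *Applying* it adds $g(\mathsf{head}(\sigma))$ to $I$, with distinct fresh nulls in place of the existential variables.

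**Definition 3.2.** A *(restricted) derivation* of $D$ w.r.t. $\Sigma$ is a finite or infinite sequence $D=I_0,I_1,\dots$ in which each instance arises from the previous one by applying an active trigger. Its *result* is $\bigcup_i I_i$. It is *valid* if the result satisfies $\Sigma$.

A derivation may thus stop at any point. A finite one is valid iff it cannot be continued, and an infinite one is valid iff it is fair in the usual sense. We use two standard facts [8]. Every finite derivation extends to a valid one. The result of any derivation maps homomorphically into every model, so valid derivations yield universal models.

The *semi-oblivious chase* $\mathsf{chase}(D,\Sigma)$ is the least instance that contains $D$ and, for every trigger $(\sigma,g)$ on it, the set $g(\mathsf{head}(\sigma))$ with each existential variable $z$ replaced by a null $\bot^z_{\sigma,g}$.

**Non-Uniform Chase Termination.** We define four quantities in $\mathbb N\cup\{\infty\}$:

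- $\mathsf{size}_{\mathsf{so}}(D,\Sigma)=|\mathsf{chase}(D,\Sigma)|$.
- $\mathsf{size}_{\mathsf{all}}(D,\Sigma)$ is the supremum of the sizes of the results of all derivations.
- $\mathsf{size}_{\mathsf{some}}(D,\Sigma)$ is the least size of the result of a valid derivation.
- $\mathsf{size}_{\mathsf{core}}(D,\Sigma)$ is the least size of a universal model.

We write $\Sigma\in\mathsf{CT}^\star_D$ if $\mathsf{size}_\star(D,\Sigma)$ is finite, and $\Sigma\in\mathsf{CT}^{\mathsf{fair}}_D$ if every valid derivation is finite. Each step adds an atom, and up to the naming of nulls the derivations form a finitely branching tree. By König's lemma, $\Sigma\in\mathsf{CT}^{\mathsf{all}}_D$ iff there is no infinite derivation.

> PROBLEM: $\mathsf{ChTrm}^\star(\mathsf C)$
>
> INPUT: $D$ and $\Sigma$, with $\Sigma$ in the class $\mathsf C$.
>
> QUESTION: Does $\Sigma$ belong to $\mathsf{CT}^\star_D$?

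**Our Goal.** For $\mathsf C\in\{\mathsf{FG},\mathsf{WFG}\}$, we want to bound the four sizes when they are finite, and to classify the five problems.

## 4 Semi-Oblivious vs. Restricted Chase

Two known examples show what changes when we pass to the restricted chase.

**Example 4.1** ([17]). Let $D=\{R(a,b)\}$, with the TGDs $R(x,y)\to\exists z\,R(y,z)$ and $R(x,y)\to R(y,y)$. One application of the second TGD gives a model. If instead each loop is added only after its element has received a successor, we get an infinite valid derivation.

**Example 4.2** (see [10]). Let $D=\{R(a,b,b)\}$, with the TGDs
$$R(x,u,u)\to\exists y\,R(x,y,u),R(y,u,u)\qquad\text{and}\qquad R(x,u,u)\to R(u,u,u).$$
The first can be applied any number of times, and one application of the second yields a model. So all valid derivations are finite, but their sizes are unbounded.

**From the Semi-Oblivious Chase to the Others.** We use a variant of enrichment [13]. Let $\Sigma^+$ arise from $\Sigma$ by adding to each head $\psi(\bar x,\bar z)$ an atom $\mathrm{Aux}_\sigma(\bar x,\bar z)$, with a new predicate for each TGD $\sigma$. This preserves all the guardedness conditions of Section 2.

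**Lemma 4.3.** *For each of the five notions $\star$, we have $\Sigma^+\in\mathsf{CT}^\star_D$ iff $\Sigma\in\mathsf{CT}^{\mathsf{so}}_D$. For $\star\ne\mathsf{fair}$, moreover, $\mathsf{size}_\star(D,\Sigma^+)\ge\mathsf{size}_{\mathsf{so}}(D,\Sigma)$.*

*Proof.* The instance $C=\mathsf{chase}(D,\Sigma^+)$ consists of a copy of $\mathsf{chase}(D,\Sigma)$ and one Aux-atom per trigger. So it is finite iff $\mathsf{chase}(D,\Sigma)$ is.

In a derivation w.r.t. $\Sigma^+$, a trigger stays active until it is applied, because nothing else creates its Aux-atom. If nulls are named as in $C$, every derivation therefore stays inside $C$, and every valid one has result $C$. This settles all cases but $\mathsf{core}$.

In $C$, the frontier arguments of an Aux-atom determine its other arguments. By induction on the creation of nulls, the identity is the only endomorphism of $C$. For a universal model $U$, any composition $C\to U\to C$ is thus the identity, and $|U|\ge|C|$. Hence $\mathsf{size}_{\mathsf{core}}(D,\Sigma^+)=|C|$. ∎

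**From Universal Models to Derivations.** Take a new predicate $R'$ for each predicate $R$ of $\Sigma$. Let $D'$ and $\Sigma'$ be the primed copies of $D$ and $\Sigma$, and let $\Pi$ consist of the TGDs $R(\bar x)\to R'(\bar x)$.

**Lemma 4.4.** *$D$ and $\Sigma$ have a finite universal model iff some finite derivation of $D\cup D'$ w.r.t. $\Sigma\cup\Pi$ has a result that satisfies $\Sigma'$. The unprimed part of any such result contains a universal model of $D$ and $\Sigma$.*

*Proof.* Let $I$ be such a result, and let $U$ be the set of atoms whose primed copy is in $I$. Then $U$ is a model of $D$ and $\Sigma$. It lies in the unprimed part of $I$, which is the result of a derivation of $D$ w.r.t. $\Sigma$. So $U$ is universal.

Conversely, the core of a finite universal model is homomorphically equivalent to the result of any valid derivation of $D$ w.r.t. $\Sigma$. By Fact 2.1, that result contains a finite model $U$. Starting from $D\cup D'$, follow the derivation until $U$ is present, and then apply $\Pi$ to exactly the atoms of $U\setminus D$. ∎

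## 5 Bounding the Chase Size

Lemma 4.4 suggests separating the TGDs that drive a derivation from those that its result should satisfy. A *setting* is a tuple $(D,\Sigma,\Gamma,K)$, where $\Sigma$ and $\Gamma$ are sets of TGDs, $D$ is a non-empty database over their predicates, and $K\subseteq\mathsf{dom}(D)$, such that:

> **(Cov)** If $(\sigma,g)$ is a trigger for $\Sigma\cup\Gamma$ on the result $I$ of a finite derivation of $D$ w.r.t. $\Sigma$, then the range of $g$ lies in $\mathsf{dom}(\beta)\cup K$ for some $\beta\in I$.

Condition (Cov) extends to infinite derivations, since a body match uses finitely many atoms.

Fix a setting. Let $n=|\Sigma\cup\Gamma|$. Let $k\ge2$ bound the arities, and the numbers of variables and atoms of each TGD. Put
$$\kappa=k+|K|,\qquad N=2n\,2^k(\kappa+1)^k,\qquad b=kn\kappa^k,\qquad M=b\,(2N+2)^{2N}.$$

**The Arena.** The *arena* is a tree of all potential trigger applications. Each node $v$ has a finite instance $A_v$ and a *bag* $B_v=\mathsf{dom}(A_v)\cup K$. The root $\varepsilon$ has depth $0$ and $A_\varepsilon=D$.

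A node $v$ has one child $w$ for each pair $(\sigma,g)$ such that $\sigma\in\Sigma$ and $g$ maps $\mathsf{fr}(\sigma)$ into $\mathsf{dom}(\beta)\cup K$ for some $\beta\in A_v$. This pair is the *label* $(\sigma_w,g_w)$ of $w$. The instance $A_w$ is $g(\mathsf{head}(\sigma))$, with nulls private to $w$ in place of the existential variables. The *interface* $F_w$ is the union of $K$ and the range of $g$, so $F_w\subseteq B_v\cap B_w$. We put $F_\varepsilon=\emptyset$.

The root has at most $|D|\,b$ children, and every other node has at most $b$. For a set $S$ of nodes, let $A(S)=\bigcup_{v\in S}A_v$. If all nodes of $S$ have depth at most $M$, then
$$|A(S)|\le|D|+k\,|D|\,b^{M+1}\le|D|\,b^{M+2}.\tag{1}$$

Let $\mathsf{In}_v(S)$ be the union of the $A_u$ with $u\in S$ in the subtree of $v$, including $v$. Let $\mathsf{Out}_v(S)$ be the union of the $A_u$ over the other $u\in S$. By induction, every term in the subtree of $v$ is in $F_v$ or is private to a node of that subtree. Private nulls occur only in the subtree of their node. Hence:

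> **(Sep)** A term that occurs both inside and outside the subtree of $v$ belongs to $F_v$.

**Patterns.** A *pattern over* a set $F$ of constants and nulls is obtained from a non-empty subset of a body or head in $\Sigma\cup\Gamma$ by replacing some variables with terms of $F$. There are at most $N$ patterns over $F$ if $|F|\le\kappa$. This applies to all interfaces and all non-root bags. Let $\mathsf{tp}_F(I)$ be the set of patterns $q$ over $F$ with $I\models q$.

For sets $P_1,\dots,P_r$ of patterns over $B$, we define $P_1\oplus\dots\oplus P_r$ as follows. It contains a pattern $q$ over $B$ if some variables of $q$ can be replaced by terms of $B$ so that the resulting set splits into parts $q_1,\dots,q_r$ that pairwise share no variable, with each $q_j$ empty or in $P_j$. This operation is monotone, its value includes each $P_j$, and its value is empty if all $P_j$ are.

**Lemma 5.1.** *Suppose that the instances $I_1,\dots,I_r$ pairwise share only terms of $B$, and that $\mathsf{dom}(I_j)\cap B\subseteq F_j\subseteq B$ for each $j$. Then $\mathsf{tp}_B(\bigcup_jI_j)=\bigoplus_j\mathsf{tp}_{F_j}(I_j)$.*

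*Proof.* For $\supseteq$, combine the matches of the variable-disjoint parts. For $\subseteq$, let $h$ map $q$ into the union. Replace each variable $x$ with $h(x)\in B$ by $h(x)$, and assign each resulting atom to some $I_j$ that contains its image. A remaining variable is mapped outside $B$, hence into only one $I_j$, so it occurs in only one part. The terms of $B$ in the $j$-th part occur in $I_j$, and thus lie in $F_j$. ∎

**Local Runs.** A *configuration* $c$ at a node $v$ has the following *entries*:

- a set $c[\uparrow]$ of patterns over $F_v$;
- a set $c[\bullet]$ that is either $\emptyset$ or $\mathsf{tp}_{B_v}(A_v)$;
- for each child $w$, a set $c[w]$ of patterns over $F_w$.

Let $\mathsf{tot}(c)$ be the $\oplus$-sum of all entries, taken over $B_v$. Let $\mathsf{send}_\uparrow(c)$ be the sum of all entries except $c[\uparrow]$, restricted to patterns over $F_v$. Let $\mathsf{send}_w(c)$ be the sum of all entries except $c[w]$, restricted to patterns over $F_w$.

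A set $S\ni\varepsilon$ of nodes induces the *true configuration* $c_v(S)$. Its $\uparrow$-entry is $\mathsf{tp}_{F_v}(\mathsf{Out}_v(S))$, its $\bullet$-entry is $\mathsf{tp}_{B_v}(A_v)$ if $v\in S$ and empty otherwise, and its $w$-entry is $\mathsf{tp}_{F_w}(\mathsf{In}_w(S))$. By (Sep) and Lemma 5.1,
$$\begin{aligned}\mathsf{tot}(c_v(S))&=\mathsf{tp}_{B_v}(A(S)),\\ \mathsf{send}_\uparrow(c_v(S))&=\mathsf{tp}_{F_v}(\mathsf{In}_v(S)),\\ \mathsf{send}_w(c_v(S))&=\mathsf{tp}_{F_w}(\mathsf{Out}_w(S)).\end{aligned}\tag{2}$$

**Definition 5.2.** A *local run* at $v$ is a finite sequence of configurations in which all child entries start empty and each *step* strictly enlarges exactly one entry, leaving the others unchanged. In addition:

- At the root, $c[\uparrow]=\emptyset$ and $c[\bullet]=\mathsf{tp}_{B_\varepsilon}(D)$ throughout. We call this a *root run*.
- At any other node there is a *firing step*, which enlarges $c[\bullet]$. All earlier steps enlarge $c[\uparrow]$. Just before the firing step, $c[\uparrow]$ contains $g_v(\mathsf{body}(\sigma_v))$ but not $g_v(\mathsf{head}(\sigma_v))$.

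Let $c$ be the last configuration. The run *uses* the child $w$ if $c[w]\neq\emptyset$. It is *closed* if, for all $\gamma\in\Gamma$ and $g:\mathsf{fr}(\gamma)\to B_v$, $g(\mathsf{body}(\gamma))\in\mathsf{tot}(c)$ implies $g(\mathsf{head}(\gamma))\in\mathsf{tot}(c)$.

The *upper crossing sequence* of a non-root run is the sequence of its pairs $(c[\uparrow],\mathsf{send}_\uparrow(c))$, with consecutive repetitions deleted. The *crossing sequence towards a child $w$* is formed likewise from the pairs $(\mathsf{send}_w(c),c[w])$. In both, the first coordinate describes the outside of a subtree and the second its inside.

A step of a crossing sequence enlarges exactly one coordinate, since $\mathsf{send}_e(c)$ does not depend on $c[e]$. The firing step is the first step to enlarge $\mathsf{send}_\uparrow$, which is empty before it and contains $g_v(\mathsf{head}(\sigma_v))$ after it.

**Definition 5.3.** A *certificate* is a set $T\ni\varepsilon$ of nodes, closed under parents, with a local run $\rho_v$ for each $v\in T$, such that for every $v\in T$:

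1. the children of $v$ in $T$ are exactly those used by $\rho_v$;
2. for each such child $w$, the crossing sequence of $\rho_v$ towards $w$ equals the upper crossing sequence of $\rho_w$.

The certificate is *closed* if all its runs are.

A step of $\rho_v$ and a step of $\rho_w$ are *linked* if they cause the same step of their common crossing sequence. Links preserve the order of steps.

In an infinite certificate, no step should have to wait for infinitely many firings. (The chaseable sets of [11] are subject to a similar demand.) For $d\ge0$, define a set $X_d$ of steps from the root downwards. It contains all steps at nodes of depth at most $d$. At a deeper node $w$ with parent $v$, it contains the shortest prefix of $\rho_w$ that includes every step linked to a step of $\rho_v$ in $X_d$. The certificate is *progressive* if each $X_d$ contains finitely many firing steps. Every finite certificate is progressive.

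The following key lemma is proved in Appendix A.

**Lemma 5.4.**

1. *If the result of a derivation of $D$ w.r.t. $\Sigma$ satisfies $\Gamma$, then, up to renaming nulls, it equals $A(T)$ for a closed progressive certificate $T$ with one non-root node for each step of the derivation.*
2. *The non-root nodes of a closed progressive certificate $T$ can be listed, parents first, so that adding their instances to $D$ in this order is a derivation w.r.t. $\Sigma$. Its result $A(T)$ satisfies $\Gamma$.*

**The Generic Bound.** A *state* is a label $(\sigma,g)$ together with a crossing sequence over its interface, taken up to bijective renamings of terms that fix $K$ pointwise. There are at most $n\kappa^k\le b$ labels up to renaming. A crossing sequence has at most $2N$ steps. It is determined by when, if ever, each pattern enters each coordinate. So there are at most $M$ states.

A *transition* is a local run at a non-root node with an arbitrary label, again up to renaming. Its *source* is the state formed by that label and the upper crossing sequence. The *targets* of a transition or root run are the states formed by the labels of the used children and the crossing sequences towards them.

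TGDs are constant-free, so a renaming between two labels extends to an isomorphism between the subtrees below them. Hence states and transitions depend only on $\Sigma$, $\Gamma$ and $K$. Moreover, certificates are exactly what we get by choosing a root run, and then repeatedly choosing, for each target, a transition with that source.

The *productive* states form the least set that contains the source of every closed transition whose targets all belong to the set. A root run is *productive* if it is closed and all its targets are productive.

**Proposition 5.5.** *These statements are equivalent:*

1. *Some finite derivation of $D$ w.r.t. $\Sigma$ has a result that satisfies $\Gamma$.*
2. *There is a closed certificate of depth at most $M$.*
3. *There is a productive root run.*

*If they hold, the result in (1) can be chosen to have at most $|D|\,b^{M+2}$ atoms.*

*Proof.* Assume (1). Lemma 5.4 gives a finite closed certificate. By induction from the leaves, all its states are productive, so (3) holds.

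Assume (3). The iteration that computes the productive states stabilizes within $M$ rounds. For each productive state, choose a transition that adds it in the earliest possible round. Its targets were added in earlier rounds. Unfolding the root run with these transitions gives (2).

Finally, (2) implies (1) and the size bound, by Lemma 5.4 and inequality (1). ∎

Now let $\Gamma=\emptyset$, so that every run is closed. The *crossing graph* has the productive states as vertices. For each transition whose targets are all productive, it has an edge from the source to each target. In analogy with [4], we call a cycle *supported* if it is reachable from a target of a productive root run.

**Proposition 5.6.** *For $\Gamma=\emptyset$, these statements are equivalent:*

1. *Every derivation of $D$ w.r.t. $\Sigma$ is finite.*
2. *The result of every such derivation has at most $|D|\,b^{M+2}$ atoms.*
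3. *The crossing graph has no supported cycle.*

*Proof.* Clearly (2) implies (1).

If (3) fails, arbitrarily long walks start at a target of a productive root run. Follow such a walk, using for each edge a transition that witnesses it. All targets left open are productive, so they can be completed finitely as in the previous proof. This gives finite certificates of unbounded size. By Lemma 5.4 there are arbitrarily long derivations, and by König's lemma (1) fails.

Assume (3), and take the certificate of a finite derivation. Its root run and all its states are productive, so each branch traces a walk in the crossing graph. A repeated state would yield a supported cycle. Hence the depth is at most $M$, and inequality (1) applies. As all finite derivations obey this bound, there is no infinite one. ∎

The next result is proved in Appendix B. It handles infinite derivations through a Büchi game on the transitions.

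**Proposition 5.7.** *Consider these two questions about a given setting:*

- *Does some finite derivation have a result that satisfies $\Gamma$?*
- *Does some infinite derivation have a result that satisfies $\Gamma$?*

*Both can be decided in 2ExpTime. For fixed $\Sigma$ and $\Gamma$ they can be decided in ExpTime, and in NP if also $K=\emptyset$.*

## 6 Frontier-Guarded TGDs

For $\Sigma\in\mathsf{FG}$ we take $K=\emptyset$, and define the *$\star$-setting* of $D$ and $\Sigma$ as follows.

| $\star$ | Database | Driving TGDs | TGDs to satisfy |
|---|---|---|---|
| $\mathsf{so}$ | $D$ | $\Sigma^+$ | $\emptyset$ |
| $\mathsf{all}$ | $D$ | $\Sigma$ | $\emptyset$ |
| $\mathsf{fair}$, $\mathsf{some}$ | $D$ | $\Sigma$ | $\Sigma$ |
| $\mathsf{core}$ | $D\cup D'$ | $\Sigma\cup\Pi$ | $\Sigma'$ |

All TGDs involved are frontier-guarded. So (Cov) holds, with $\beta$ the image of the body atom that contains the frontier.

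**Characterizing Non-Uniform Termination.** Let $f_{\mathsf{FG}}(\Sigma)$ be the largest value of $2b^{M+2}$ over these settings, with $k$ chosen least. It does not depend on $D$, because $K=\emptyset$. Since $n$ and $k$ are in $O(\|\Sigma\|)$,
$$f_{\mathsf{FG}}(\Sigma)\le 2^{2^{2^{O(\|\Sigma\|\log\|\Sigma\|)}}}.$$

**Theorem 6.1.** *Let $D$ be a database, $\Sigma\in\mathsf{FG}$, and $\star\in\{\mathsf{so},\mathsf{all},\mathsf{some},\mathsf{core}\}$. These statements are equivalent:*

1. *$\Sigma\in\mathsf{CT}^\star_D$.*
2. *$\mathsf{size}_\star(D,\Sigma)\le|D|\cdot f_{\mathsf{FG}}(\Sigma)$.*
3. *The $\star$-setting has no supported cycle (for $\mathsf{so}$ and $\mathsf{all}$), or has a productive root run (for $\mathsf{some}$ and $\mathsf{core}$).*

*Proof.* The case $\mathsf{all}$ is Proposition 5.6, and $\mathsf{so}$ follows from it by Lemma 4.3. The case $\mathsf{some}$ is Proposition 5.5. The case $\mathsf{core}$ follows from Proposition 5.5 and Lemma 4.4, with the factor $2$ accounting for $D'$. ∎

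For single-head TGDs, the existence of an infinite derivation implies that of a valid infinite one [11, Theorem 4.1]. So for such TGDs, the case $\mathsf{all}$ also characterizes $\mathsf{CT}^{\mathsf{fair}}_D$.

Three exponentials are needed in all four cases.

**Theorem 6.2.** *For all $\ell,m>0$ there are a database $D$ with $\ell$ facts and a guarded set $\Sigma$ of length polynomial in $m$ such that $\ell\cdot2^{2^{2^m}}\le\mathsf{size}_\star(D,\Sigma)<\infty$ for every $\star\neq\mathsf{fair}$.*

*Proof.* For all $\ell,r,m>0$, Section 8 of [4] gives a database with $\ell$ facts and a guarded set of length polynomial in $r+m$ whose semi-oblivious chase is finite and has at least $\ell\cdot2^{2^r(2^{2^m}-1)}$ atoms. Take $r=1$ and apply Lemma 4.3. ∎

**Complexity.** Searching through derivations up to the size bound would take at least triple-exponential time. Working with transitions gives optimal bounds.

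**Theorem 6.3.** *$\mathsf{ChTrm}^\star(\mathsf{FG})$ is 2ExpTime-complete for each of the five notions. In data complexity it is*

1. *PTime-complete for $\mathsf{so}$ and $\mathsf{core}$;*
2. *NP-complete for $\mathsf{some}$, and hard already for a fixed set of linear TGDs;*
3. *coNP-complete for $\mathsf{all}$ and $\mathsf{fair}$, and hard already for a fixed set of single-head guarded TGDs.*

*Proof.* In the respective settings, $\mathsf{some}$ and $\mathsf{core}$ amount to the first question of Proposition 5.7. The notions $\mathsf{so}$, $\mathsf{all}$ and $\mathsf{fair}$ amount to the complement of the second. This gives the 2ExpTime, NP and coNP upper bounds. For $\mathsf{so}$ and fixed $\Sigma$, we run the semi-oblivious chase until it stops or exceeds $|D|\cdot f_{\mathsf{FG}}(\Sigma)$ atoms, which takes polynomial time.

For guarded TGDs, $\mathsf{so}$ is 2ExpTime-hard, and PTime-hard in data complexity [4, Section 8]. Lemma 4.3 transfers both bounds to the other notions. Appendix C gives the polynomial-time algorithm for $\mathsf{core}$ and the two remaining reductions. ∎

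## 7 Weakly Frontier-Guarded TGDs

For $\Sigma\in\mathsf{WFG}$ we use the same settings with $K=\mathsf{dom}(D)$.

To verify (Cov), note that by induction on a derivation, nulls occur only at affected positions. A trigger thus maps each frontier variable that is not harmful into $\mathsf{dom}(D)$, and it maps the harmful ones into a single atom. This covers $\Sigma$ and $\Sigma^+$. In the $\mathsf{core}$-setting, the TGDs of $\Pi$ are linear. Every primed atom is a copy of an unprimed one, so a trigger for $\Sigma'$ yields a trigger for $\Sigma$ with the same frontier values.

**Characterizing Non-Uniform Termination.** Let $f_{\mathsf{WFG}}(D,\Sigma)$ be the largest value of $2|D|\,b^{M+2}$ over the settings. Now $\kappa\le k(|D|+1)$, so
$$f_{\mathsf{WFG}}(D,\Sigma)\le2^{2^{(|D|\cdot\|\Sigma\|)^{O(\|\Sigma\|)}}}.$$
The proof of Theorem 6.1 applies unchanged and gives the following.

**Theorem 7.1.** *The equivalences of Theorem 6.1 hold for all $\Sigma\in\mathsf{WFG}$, with $K=\mathsf{dom}(D)$ and with $f_{\mathsf{WFG}}(D,\Sigma)$ in place of $|D|\cdot f_{\mathsf{FG}}(\Sigma)$.*

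The double-exponential dependence on the database cannot be avoided.

**Theorem 7.2.** *There are a fixed weakly guarded set $\Sigma$ and databases $D_m$ with $O(m)$ facts such that $2^{2^m}\le\mathsf{size}_\star(D_m,\Sigma)<\infty$ for all $m>0$ and $\star\ne\mathsf{fair}$.*

**Complexity.** For this class, the five notions have the same complexity.

**Theorem 7.3.** *For each of the five notions, $\mathsf{ChTrm}^\star(\mathsf{WFG})$ is 2ExpTime-complete, and ExpTime-complete in data complexity.*

The upper bounds follow from Proposition 5.7 as before, and 2ExpTime-hardness follows from Theorem 6.3. Appendix D proves ExpTime-hardness and Theorem 7.2.

## 8 Conclusions

The linear size bound for the terminating chase holds for all frontier-guarded TGDs. It applies to the semi-oblivious chase, to the best and the worst order of the restricted chase, and to the smallest universal model. These notions have the same combined complexity, but are complete for different classes in data complexity.

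Our results do not replace the sharper bounds that [4] gives for the semi-oblivious chase with linear TGDs or bounded arity, and we have not determined their restricted analogues. We have also allowed every order of trigger applications. Fixed strategies, such as breadth-first application, need a separate analysis.

## References

1. J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175, 2011.
2. J.-F. Baget, M.-L. Mugnier, S. Rudolph, M. Thomazo. Walking the complexity lines for generalized guarded existential rules. IJCAI 2011.
3. M. Calautti, G. Gottlob, A. Pieris. Chase termination for guarded existential rules. PODS 2015.
4. M. Calautti, G. Gottlob, A. Pieris. Non-uniformly terminating chase: Size and complexity. PODS 2022. arXiv:2204.10584.
5. A. Calì, G. Gottlob, M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *JAIR* 48, 2013.
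6. D. Carral, L. Gerlach, L. Larroque, M. Thomazo. Restricted chase termination: You want more than fairness. *Proc. ACM Manag. Data* 3(2), 2025.
7. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
8. A. Deutsch, A. Nash, J. Remmel. The chase revisited. PODS 2008.
9. R. Fagin, P. Kolaitis, L. Popa. Data exchange: Getting to the core. *ACM TODS* 30, 2005.
10. L. Gerlach, L. Larroque, J. Marcinkowski, P. Ostropolski-Nalewaja. About the multi-head linear restricted chase termination. arXiv:2509.19400, 2025.
11. T. Gogacz, J. Marcinkowski, A. Pieris. All-instances restricted chase termination. PODS 2020. arXiv:1901.03897.
12. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games.* Springer, 2002.
13. G. Grahne, A. Onet. Anatomy of the chase. *Fundam. Inform.* 157, 2018.
14. F. Hennie. One-tape, off-line Turing machine computations. *Inf. Control* 8, 1965.
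15. A. Hernich. Computing universal models under guarded TGDs. ICDT 2012.
16. L. Larroque, Q. Manière. Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this. arXiv:2605.12349, 2026.
17. M. Leclère, M.-L. Mugnier, M. Thomazo, F. Ulliana. A single approach to decide chase termination on linear existential rules. ICDT 2019.
18. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32, 1984.
19. S. Rudolph, M. Thomazo, J.-F. Baget, M.-L. Mugnier. Worst-case optimal query answering for greedy sets of existential rules and their subclasses. arXiv:1412.4485, 2014.
20. C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.

## A Proof of Lemma 5.4

### From Derivations to Certificates

We assign a node $v_t$ to the $t$-th step of the derivation, and rename nulls, so that $I_t=A(S_t)$ for $S_t=\{\varepsilon,v_1,\dots,v_t\}$. Let step $t$ apply $(\sigma,g)$. By (Cov), the range of $g$ lies in $\mathsf{dom}(\beta)\cup K$ for some $\beta\in A_v$ with $v\in S_{t-1}$. Let $v_t$ be the child of $v$ labelled $(\sigma,g)$. It is not in $S_{t-1}$, as the trigger is active. We use its private nulls as the fresh nulls of the step.

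Let $T=\bigcup_tS_t$. For $v\in T$, let $\rho_v$ be the sequence $c_v(S_0),c_v(S_1),\dots$ without consecutive repetitions. Entries only grow, so this sequence is finite. Adding one node changes at most one entry, and all child entries start empty.

If $v=v_t$, then $S_{t-1}$ does not meet the subtree of $v$. So only the $\uparrow$-entry changes before time $t$, and $\mathsf{Out}_v(S_{t-1})=I_{t-1}$. The firing condition then says that the trigger is active on $I_{t-1}$, which is true. Hence each $\rho_v$ is a local run.

The last configuration of $\rho_v$ is $c_v(T)$, because patterns are finite. If a child $w$ is in $T$, then $c_v(T)[w]$ contains $g_w(\mathsf{head}(\sigma_w))$. Otherwise $\mathsf{In}_w(T)=\emptyset$. So $\rho_v$ uses exactly the children in $T$. By (2), both crossing sequences on the edge to $w$ are obtained by deleting repetitions from
$$\big(\mathsf{tp}_{F_w}(\mathsf{Out}_w(S_t)),\ \mathsf{tp}_{F_w}(\mathsf{In}_w(S_t))\big)_{t\ge0}.$$
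Thus $T$ is a certificate, and linked steps happen at the same time $t$. It is closed by (2), since $A(T)$ satisfies $\Gamma$.

There are finitely many steps at depth at most $d$, so all of them happen by some time $t_d$. By induction on depth, so do all steps in $X_d$. Hence $X_d$ contains at most $t_d$ firing steps, and $T$ is progressive.

### From Certificates to Derivations

Let $T$ be a closed progressive certificate. An *event* is a connected component of the graph of steps and links. A step has at most one link to the parent's run. So each event is a tree with a unique *top* step.

**Claim A.1.** *An event contains at most one firing step.*

*Proof.* Consider a link between a step $x$ of $\rho_v$ and a step $y$ of $\rho_w$, where $w$ is a child of $v$. If their crossing step enlarges the first coordinate, then $y$ enlarges the $\uparrow$-entry, and we direct the link towards $y$. Otherwise $x$ enlarges the $w$-entry, and we direct the link towards $x$.

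A step enlarges only one entry, so it has at most one incoming link. A firing step has none. A simple path between two firing steps would contain a step with two incoming links, which is impossible. ∎

**Claim A.2.** *The events can be numbered $1,2,\dots$ so that the numbers strictly increase along every local run.*

*Proof.* First we give rational values to steps, visiting $T$ breadth-first. The root run gets increasing values. In any other run, the steps linked to the parent inherit their values, which increase because links preserve order. The other steps get values not used so far, chosen so that the whole run increases. Two steps then have the same value iff they have the same top step, that is, iff they belong to the same event.

Each $X_d$ meets each run in a prefix, and $X_d\subseteq X_{d+1}$ by induction on depth. Every step lies in some $X_d$.

Each $X_d$ is a union of events. To see this, let $x$ in $\rho_v$ be linked to $y$ in $\rho_w$, for a child $w$ of $v$. If $w$ has depth at most $d$, both steps are in $X_d$. Otherwise $x\in X_d$ implies $y\in X_d$ by definition. If $y\in X_d$, then $y$ is no later than a step linked to some $x'\in X_d$ of $\rho_v$. So $x$ is no later than $x'$, and $x\in X_d$.

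Each $X_d$ contains finitely many events. Indeed, in a non-root run, every step before the firing step is linked to the parent. So a top step in $X_d$ belongs to the root run or to a run whose firing step is in $X_d$. As $T$ is progressive, there are finitely many such runs.

Order the events by the least $d$ such that $X_d$ contains them, and break ties by value. This order increases along every run, and each event has finitely many predecessors. ∎

Call the number of an event the *time* of its steps. Let $c_v^t$ be the configuration of $\rho_v$ after all its steps of time at most $t$. Let $S_t$ consist of the root and the nodes whose firing step has time at most $t$. It is finite by Claim A.1. Linked steps have equal times, so for each child $w\in T$ of $v$,
$$c^t_w[\uparrow]=\mathsf{send}_w(c_v^t)\qquad\text{and}\qquad c_v^t[w]=\mathsf{send}_\uparrow(c_w^t).\tag{3}$$

If $w\in S_t$, then $c_v^t[w]\neq\emptyset$ by (3). So $v$ is the root or has already fired. Hence $S_t$ is closed under parents.

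**Claim A.3.** *$c_v^t=c_v(S_t)$ for all $v\in T$ and all $t$.*

*Proof.* The $\bullet$-entries agree by definition.

Consider the entry of a child $w$ of $v$. If $w\notin S_t$, then $\mathsf{In}_w(S_t)=\emptyset$. Also $c_v^t[w]=\emptyset$, either because $w$ is unused, or by (3) because $w$ has not fired. For $w\in S_t$ we use induction from the leaves of the finite tree $S_t$. All entries of $c_w^t$, except possibly the $\uparrow$-entry, agree with those of $c_w(S_t)$. So (3) and (2) give $c_v^t[w]=\mathsf{tp}_{F_w}(\mathsf{In}_w(S_t))$.

For the $\uparrow$-entries we use induction from the root, where both are empty. If $c_v^t=c_v(S_t)$, then (3) and (2) give $c_w^t[\uparrow]=\mathsf{tp}_{F_w}(\mathsf{Out}_w(S_t))$. ∎

Let $v$ fire at time $t$. By Claim A.1, $S_t=S_{t-1}\cup\{v\}$. The set $S_{t-1}$ does not meet the subtree of $v$. So $\mathsf{Out}_v(S_{t-1})=A(S_{t-1})$, and the private nulls of $v$ are fresh. By Claim A.3 and the firing condition, $(\sigma_v,g_v)$ is an active trigger on $A(S_{t-1})$. Listing the nodes by firing time therefore gives a derivation with result $A(T)$.

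Claim A.3 and (2), applied with large $t$, show that the last configuration $c$ of $\rho_v$ has $\mathsf{tot}(c)=\mathsf{tp}_{B_v}(A(T))$. By (Cov), every trigger for $\Gamma$ on $A(T)$ has its range in $B_v$ for some $v\in T$. It is not active, because $\rho_v$ is closed. So $A(T)$ satisfies $\Gamma$. ∎

## B Proof of Proposition 5.7

By Proposition 5.5, the first question asks for a productive root run. By Lemma 5.4, the second asks for an infinite closed progressive certificate. We test for the latter with a game that uses the breakpoint idea of [18].

**The Game.** A *position* is a triple $(s,p,e)$. Here $s$ is a state, $p$ is between $0$ and the number of steps of its crossing sequence, and $e\in\{0,1\}$ is a flag. The position is *accepting* if none of the first $p$ crossing steps enlarges the second coordinate. A round is played as follows.

1. Prover picks a closed transition $\rho$ with source $s$. If $e=1$, she also picks one used child and gives it flag $1$. All other used children get flag $0$.
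2. A prefix of $\rho$ is *marked*. If the position is accepting, this is all of $\rho$. Otherwise it is the shortest prefix that causes the first $p$ upper crossing steps.
3. Refuter picks a used child. The new position consists of its state, the number of crossing steps towards it caused by the marked prefix, and its flag.

A player who cannot move loses. Prover wins an infinite play if it visits accepting positions infinitely often. Note that a position is non-accepting iff the shortest prefix causing its first $p$ crossing steps contains the firing step.

A closed root run is *winning* if, after it is marked entirely and one suitable used child is flagged, Prover wins from the positions of all its used children.

**Claim B.1.** *There is an infinite closed progressive certificate iff there is a winning root run.*

*Proof.* Given such a certificate, flag an infinite branch, which exists by König's lemma. Let Prover play the runs of the certificate. She can always move. Suppose that she loses an infinite play. Let $d$ be the depth of its last accepting position, or $0$ if there is none. The run at depth $d$ is marked entirely. Below it, the marked prefixes along the play follow the recursion that defines $X_d$. Each of them contains a firing step, which contradicts progressiveness.

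Conversely, unfold a winning root run according to winning strategies. This gives a closed certificate, which is infinite because of the flags. Suppose that some $X_d$ contains infinitely many firing steps.

The nodes with a firing step in $X_d$, together with the root, are closed under parents. Indeed, the firing step of $w$ is linked to a step of its parent that enlarges the $w$-entry. That step comes after the parent's own firing step, if there is one. And $X_d$ is closed under links and prefixes, as shown, without using progressiveness, in Claim A.2.

By König's lemma, some infinite branch has all its firing steps in $X_d$. It has an accepting position at some depth at least $d$, where the whole run is marked. Whenever the marked prefix at a node of this branch of depth at least $d$ includes its $X_d$-prefix, so does the prefix inherited by the next node. That prefix then contains the firing step, so the next position is not accepting. By induction, no later position is accepting. This contradicts the choice of the strategy. ∎

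**Cost.** Let $L=(|D|\,b+2)N$. This is exponential in the input, and polynomial in $|D|$ for fixed TGDs. Apart from the constant entries at the root, a local run involves at most $L$ pairs of an entry and a pattern. It is determined by when, if ever, each pair appears. So it has at most $L$ steps, and each node has at most $(L+2)^L$ local runs.

To evaluate $\oplus$ over a bag, we try all patterns, all substitutions of their at most $k$ variables, and all assignments of their at most $k$ atoms to entries. Hence checking that a sequence is a closed local run, and computing its source and targets, takes exponential time. For fixed TGDs it takes polynomial time.

We can therefore list all transitions and root runs in double-exponential time, and in exponential time for fixed TGDs. The productive states can be computed in time polynomial in this list. Büchi games can be solved in time polynomial in their size [12]. This gives the first two bounds.

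If the TGDs are fixed and $K=\emptyset$, the productive states and the winning positions form fixed finite tables. We guess a root run and, for the second question, a flagged child. The guess has polynomial size and is checked in polynomial time. ∎

## C Proof of Theorem 6.3

### Finite Universal Models in Polynomial Time

Fix $\Sigma\in\mathsf{FG}$ and consider the arena of the $\mathsf{core}$-setting. It has $O(|D|)$ nodes of depth at most $M$. Start with $S=\{\varepsilon\}$. As long as possible, add such a node $v$ whose parent is in $S$ and for which $A(S)\models g_v(\mathsf{body}(\sigma_v))$. Let $J$ be the unprimed part of the final $A(S)$. It is computed in polynomial time. Extending a homomorphism node by node shows that $J$ maps into every model of $D$ and $\Sigma$.

We claim that a finite universal model exists iff the core of $J$ satisfies $\Sigma$. If the core satisfies $\Sigma$, it is such a model. Conversely, suppose that one exists. By Lemma 4.4 and Proposition 5.5, there is a closed certificate $T$ of depth at most $M$. By induction along the list of Lemma 5.4(2), $T\subseteq S$. By Lemma 4.4, $J$ then contains a model $U$. So $J$ and $U$ are homomorphically equivalent, and Fact 2.1 applies.

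We compute the core by the block method of [9], which [15] also uses. Group the nulls of $J$ by the depth-one ancestor of the node to which they are private. The groups have constant size. By (Sep), no atom has nulls from two groups.

If $J$ is not a core, some power of a non-bijective endomorphism is idempotent and omits a null $x$ from its range. Use this map on the group of $x$, and the identity elsewhere. We get an endomorphism that moves only one group and still omits $x$. There are polynomially many maps that move only one group. So we can find such an endomorphism, replace $J$ by its image, and repeat until we reach the core.

### NP-Hardness for $\mathsf{some}$

Satisfiability is NP-hard for CNF formulas in which each variable occurs at most three times [20]. After removing pure literals and flipping signs, each variable $x$ occurs positively in clauses $c_1,c_2$, possibly equal, and negatively in one clause $c_3$. The database contains $\mathrm{Var}(x,c_1,c_2,c_3)$ for each variable, and $E(c,c)$ and $\mathrm{Ray}(c,c)$ for each clause. The fixed linear TGDs are:

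$$\begin{array}{ll}
\text{(a)}&\mathrm{Var}(x,c_1,c_2,c_3)\to\exists z_1\exists z_2\ \mathrm{Set}(x),E(c_1,z_1),E(c_2,z_2)\\
\text{(b)}&\mathrm{Var}(x,c_1,c_2,c_3)\to\exists z\ \mathrm{Set}(x),E(c_3,z)\\
\text{(c)}&E(c,z)\to\exists u\ H(c,z,u)\\
\text{(d)}&H(c,z,u)\to H(c,c,c)\\
\text{(e)}&H(c,c,u)\to\exists v\ \mathrm{Ray}(u,v)\\
\text{(f)}&\mathrm{Ray}(x,y)\to\exists z\ \mathrm{Ray}(y,z).
\end{array}$$

Because of the facts $E(c,c)$, the triggers of (a) and (b) for $x$ are active exactly while $\mathrm{Set}(x)$ is absent. A valid derivation thus applies exactly one of them. We read (a) as making $x$ true, and (b) as making it false.

Given a satisfying assignment, apply (a) and (b) accordingly. Each clause $c$ receives an atom $E(c,z)$ with $z$ a null. Apply (c) to all these atoms, and then (d) once per clause. Now $H(c,c,c)$ satisfies (c) on $E(c,c)$, and $\mathrm{Ray}(c,c)$ satisfies all triggers of (e) and (f). The derivation is finite and valid.

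Conversely, take a finite valid derivation. Every new Ray-atom has a fresh null as its second argument. So an atom $H(c,c,u)$ with $u$ a null would force an infinite Ray-path, by (e) and (f). Hence there is no such atom.

For each clause $c$, rule (c) forces an $H$-atom with first argument $c$. The earliest one is created by (c) from some $E(c,z)$, and its third argument is a null. So $z\ne c$. This atom $E(c,z)$ comes from (a) or (b), which means that the chosen assignment satisfies $c$.

### coNP-Hardness for $\mathsf{all}$ and $\mathsf{fair}$

Take a CNF formula with clauses $1,\dots,m$. For each literal $l$ over its variables, with complement $\bar l$, the database contains $\mathrm{Neg}(l,\bar l)$ and $\mathrm{Ray}(l,l)$. It also contains $\mathrm{Cl}(j-1,j,l)$ for each literal $l$ of clause $j$, and the facts $\mathrm{Ok}(0)$ and $\mathrm{Last}(m)$. The fixed single-head guarded TGDs are:

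$$\begin{array}{ll}
\text{(a)}&\mathrm{Neg}(x,y)\to E(x,x)\\
\text{(b)}&\mathrm{Neg}(x,y),E(y,y)\to\exists z\ E(x,z)\\
\text{(c)}&E(x,z)\to H(x,z)\\
\text{(d)}&H(x,z)\to\mathrm{True}(x)\\
\text{(e)}&\mathrm{Cl}(i,j,x),\mathrm{Ok}(i),\mathrm{True}(x)\to\mathrm{Ok}(j)\\
\text{(f)}&\mathrm{Last}(j),\mathrm{Ok}(j)\to\exists y\ H(y,y)\\
\text{(g)}&H(y,y)\to\exists z\ \mathrm{Ray}(y,z)\\
\text{(h)}&\mathrm{Ray}(x,y)\to\exists z\ \mathrm{Ray}(y,z).
\end{array}$$

Given a satisfying assignment, apply (a) to the false literals, and then (b) to the true ones. Apply (c) and (d) to the atoms that stem from (b), and derive $\mathrm{Ok}(m)$ by (e). No atom $H(t,t)$ exists yet, so (f) is active. It creates $H(y,y)$ for a null $y$. By (g) and (h), every valid continuation contains an infinite Ray-path from $y$. So there is an infinite valid derivation.

Conversely, take any infinite derivation. It must apply (f). Otherwise all $H$-atoms have a literal as first argument, so (g) and (h) are never active. Only (b) would create nulls, at most one per literal, and the derivation would be finite.

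When (f) is applied, $\mathrm{Ok}(m)$ holds and no atom $H(t,t)$ exists. So each clause has a literal $l$ with an atom $H(l,z)$ where $z\ne l$. This means that (b) was applied for $l$. That application requires $E(\bar l,\bar l)$ to be present and $E(l,l)$ to be absent. It therefore cannot happen for both $l$ and $\bar l$, and the formula is satisfiable.

Both notions of termination are thus equivalent to unsatisfiability. ∎

## D Proof of Theorems 7.2 and 7.3

We adapt the simulation of alternating machines from [5]. Fix an alternating Turing machine $\mathcal M$ that stays within its input cells, halts on every branch, and has two successors, possibly equal, for each non-halting configuration. A configuration is a word $\#a_1\cdots a_m\#$ in which the scanned cell also records the state. For $j\in\{1,2\}$, each inner symbol of the $j$-th successor is a function $\delta_j$ of the old symbol and its two neighbours.

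The database contains $\mathrm{Init}(c_0)$, the facts $\mathrm{Next}(p,p+1)$ for $0\le p\le m$, and $\mathrm{Cell}_a(c_0,p)$ whenever the initial configuration has symbol $a$ at position $p$. It has $O(m)$ facts.

For $j\in\{1,2\}$, every symbol $a$ that records a non-halting state, and all symbols $e_1,e_2,e_3$ with $e_2\ne\#$, we take the TGDs

$$\begin{gathered}
\mathrm{Cell}_a(x,p)\to\exists y\ \mathrm{Succ}_j(x,y),\\
\mathrm{Succ}_j(x,y),\mathrm{Cell}_\#(x,p)\to\mathrm{Cell}_\#(y,p),\\
\mathrm{Succ}_j(x,y),\mathrm{Next}(p_1,p_2),\mathrm{Next}(p_2,p_3),\textstyle\bigwedge_{i=1}^3\mathrm{Cell}_{e_i}(x,p_i)\to\mathrm{Cell}_{\delta_j(e_1,e_2,e_3)}(y,p_2).
\end{gathered}$$

By induction on depth, their semi-oblivious chase is the finite computation tree of $\mathcal M$, with one term for each node. Acceptance is evaluated by the following TGDs, for $j\in\{1,2\}$:

- $\mathrm{Succ}_j(x,y),\mathrm{Acc}(y)\to\mathrm{Acc}_j(x)$;
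- $\mathrm{Cell}_a(x,p)\to\mathrm{Acc}(x)$, if $a$ records an accepting state;
- $\mathrm{Cell}_a(x,p),\mathrm{Acc}_j(x)\to\mathrm{Acc}(x)$, if $a$ records an existential state;
- $\mathrm{Cell}_a(x,p),\mathrm{Acc}_1(x),\mathrm{Acc}_2(x)\to\mathrm{Acc}(x)$, if $a$ records a universal state.

Finally, we add $\mathrm{Init}(x),\mathrm{Acc}(x)\to\exists y\,\mathrm{Ray}(x,y)$ and $\mathrm{Ray}(x,y)\to\exists z\,\mathrm{Ray}(y,z)$. Call the resulting set $\Sigma_{\mathcal M}$.

The positions of Next and the second positions of the Cell-predicates are not affected. So only $x$ and $y$ can be harmful. Whenever both occur in a body, they occur together in one atom. Thus $\Sigma_{\mathcal M}$ is weakly guarded. Its semi-oblivious chase is finite iff $\mathcal M$ rejects the input.

Alternating linear space contains an ExpTime-complete language [7], and tape compression and a clock bring its machine into the form above. Since ExpTime is closed under complement, Lemma 4.3 shows that all five problems are ExpTime-hard for the fixed set $\Sigma_{\mathcal M}^+$. This completes the proof of Theorem 7.3.

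For Theorem 7.2, let $\mathcal M$ run an $m$-bit counter through all its values on input $0^m$ and then reject, with both successors equal at every step. Its computation tree is a complete binary tree of depth at least $2^m$. The semi-oblivious chase is therefore finite and has at least $2^{2^m}$ atoms. Lemma 4.3 gives the claim for $\Sigma_{\mathcal M}^+$. ∎
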